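# Minimax Identification of the Nonlinearity in Wiener Systems With Slowly Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—The characteristic of a Wiener system is estimated at a point near which it is Lipschitz. The input is i.i.d. and bounded, and its unknown density is bounded below near that point and near zero. The output noise may be correlated, subject to short-memory conditions on its second and fourth moments. The unknown impulse response lies under a known, nonincreasing, summable envelope, and a mean-square error bound is proved for every such envelope. For the envelope $\zeta j^{-p}$, $p>1$, and a bounded input density, the minimax error from $N$ measurements depends on the input mean. Its exact order is $N^{-(2p-2)/(3p-2)}$ if the mean is nonzero. If the mean is zero, it is $N^{-(4p-2)/(6p-1)}$ up to logarithmic factors. For finite and exponentially decaying responses the bound is $N^{-2/3}$ up to a logarithmic factor. The estimate requires an exhaustive search.

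**Index Terms**—Censored sample mean, infinite memory, minimax rate, nonparametric identification, Wiener system.

## I. INTRODUCTION

This paper concerns the recovery of the static characteristic $\mu$ of a Wiener system, that is, of a linear filter followed by a memoryless nonlinearity. The signal between the two blocks is hidden, so the argument of $\mu$ is known only as well as the filter is. We ask how much accuracy this costs when the memory of the filter fades slowly.

Early nonparametric methods relied on Gaussian excitation [2]. Mzyk [1] dispensed with both Gaussianity and invertibility of $\mu$ by averaging only the outputs that follow a suitable input pattern. For a Lipschitz characteristic and a finite impulse response (FIR) of order $S$, this censored sample mean has mean-square error $O(N^{-2/(S+3)})$. For an exponentially decaying infinite impulse response (IIR), [1] states consistency without a rate. Other consistent estimates for non-Gaussian inputs appear in [3]–[5].

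The closest statistical results concern single-index regression with independent observations. In fixed dimension, the one-dimensional rate is attainable for integrated loss [6]. For pointwise loss and a Lipschitz link, Lepski and Serdyukova [7] proved the lower bound $(\log N/N)^{2/3}$ and attained it in dimension two; see also [8], [9]. Polynomial prediction rates for an infinite-dimensional index were obtained in [10]. These results do not determine the pointwise rate for a filter with slowly decaying memory.

Under the assumptions of Section II, we prove the following.

1) There is an explicit error bound for every nonincreasing summable envelope of the impulse response. For the FIR and IIR filters of [1] it gives the exponent $2/3$, up to a logarithmic factor.

2) For the envelope $\zeta j^{-p}$, any $p>1$, and any bounded input density with nonzero mean, the minimax error has the exact order $N^{-(2p-2)/(3p-2)}$.

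3) For a bounded input density with zero mean, the minimax exponent is the strictly larger number $(4p-2)/(6p-1)$.

We require more prior knowledge than [1] in three respects. The envelope and a few constants must be known, the Lipschitz condition must hold on a fixed interval, and the noise must satisfy moment conditions in place of ergodicity.

The algorithm combines the censoring of [1] with average derivative estimation [11], refined iteratively in the spirit of [12]. Its inverse-density weights are related to the spacing weights of [13]. One lower bound uses a mixture over filters, as in [7].

## II. STATEMENT OF THE PROBLEM

The system is

$$y_k=\mu(x_k)+z_k,\qquad x_k=\sum_{j=0}^{\infty}\lambda_ju_{k-j}. \tag{1}$$

We estimate $\mu(x)$ at a given point $x$ from $\{(u_k,y_k)\}_{k=1}^N$. For some $\delta\in(0,1]$ we assume the following.

**A1)** The input is i.i.d. with $|u_k|\le U$. Its unknown density satisfies $f\ge c_0>0$ on $\mathcal U=[-\delta,\delta]\cup[x-\delta,x+\delta]$. Its mean and variance are denoted by $m_u$ and $\sigma_u^2$.

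**A2)** $\lambda_0=1$ and $|\lambda_j|\le b_j$ for $j\ge1$, where $\{b_j\}$ is nonincreasing and summable.

**A3)** On $[x-\delta,x+\delta]$, the Borel function $\mu$ is bounded by $L$ and is Lipschitz with constant $L$. It is arbitrary elsewhere.

**A4)** The noise is independent of the input. For every finitely supported real sequence $\{c_k\}$ and every finite set $\mathcal K$ of consecutive times,

$$E\Big(\sum_k c_kz_k\Big)^2\le\sigma^2\sum_k c_k^2,\qquad \operatorname{var}\sum_{k\in\mathcal K}z_k^2\le\sigma^4|\mathcal K| .$$

For example, A4) holds for zero-mean i.i.d. noise with a finite fourth moment passed through any absolutely summable filter.

The algorithm uses $\delta$, $U$, $L$ and $\{b_j\}$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on these quantities and on $c_0$ and $\sigma$. Logarithms are natural, $\|\cdot\|$ is the $\ell^2$ norm over the lags $j\ge1$, and $[y]_T$ is the point of $[-T,T]$ nearest to $y$.

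## III. BACKGROUND OF THE APPROACH

The exponent in [1] deteriorates with $S$ because all past inputs are confined to a shrinking interval. We confine only a fixed number of them, to a fixed interval. Choose $J\ge1$ and $\rho\in(0,\delta/2]$ such that

$$\rho\sum_{j\le J}b_j+U\sum_{j>J}b_j\le\frac{\delta}{20}, \tag{2}$$

and let $I_k$ be the indicator that $|u_{k-j}|\le\rho$ for $j=1,\dots,J$.

Fix a model order $n$ and a bandwidth $h\le\delta/20$. Let $\Theta$ be the finite set of trial filters $\nu=\{\nu_j\}_{j\ge1}$ with $\nu_j\in N^{-1}\mathbb Z$, $|\nu_j|\le b_j$, and $\nu_j=0$ for $j>n$. Then $x_k-x=s_k+D_k$, where

$$s_k=s_k(\nu)=u_k-x+\sum_{j\ge1}\nu_ju_{k-j},\qquad D_k=\sum_{j\ge1}(\lambda_j-\nu_j)u_{k-j}.$$

Let $\mathcal A=h\mathbb Z\cap[-\delta/2,\delta/2]$. For $a<a'$ in $\mathcal A$ put $w=a'-a$, and define the windows

$$K_t(s)=h^{-1}\mathbf 1\{t\le s<t+h\},\qquad F(s)=\int_a^{a'}K_t(s)\,dt .$$

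If $I_k=1$, then $|D_k|\le\delta/10$. If also $s_k\in[-\delta/2,\delta/2+h]$, then $|u_k-x|\le0.6\delta$ and $|x_k-x|<\delta$. No other outputs will be used. We may therefore assume that $G(t)=\mu(x+t)$ is bounded by $L$ and $L$-Lipschitz on the whole line. Put

$$\bar G(t)=\int G(s)K_t(s)\,ds,\qquad \Psi(d)=\int G(s+d)F(s)\,ds .$$

The derivative $\Psi'(d)=\bar G(a'+d)-\bar G(a+d)$ is $2L$-Lipschitz.

Fix a smooth probability density $q$ supported in $[-\rho,\rho]$. Let $I$ and $D$ be defined as $I_k$ and $D_k$, with independent variables $v_i$ in place of $u_{k-i}$. Under $E_0$ all the $v_i$ have density $f$. Under $E_j$, $j\ge1$, the single variable $v_j$ has density $q$ instead. Set

$$\pi_j=E_jI,\qquad H_j(\nu,a)=E_j[I\,\bar G(a+D)],\qquad A_j=H_j(\nu,a')-H_j(\nu,a).$$

Note that $\pi_j\ge\pi_*:=(2\rho c_0)^J$. Since $I$ does not depend on $v_j$ within the support of $q$, integration by parts in $v_j$ gives

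$$B_j:=-E_j\Big[I\int\Psi(D)\,q'(v_j)\,dv_j\Big]=(\lambda_j-\nu_j)A_j . \tag{3}$$

Thus a visible increment $A_j$ reveals the error of the trial filter, however large that error is. If no trial filter shows an increment, then $G$ is nearly flat and the filter is not needed.

The input mean enters through the offset

$$\gamma_\nu=m_u\sum_{j>J}(\lambda_j-\nu_j),\qquad |\gamma_\nu|\le\delta/10 .$$

Under $E_j$, all but at most $J+1$ of the independent terms of $D-\gamma_\nu$ are centered. Hence

$$E_j|D-\gamma_\nu|\le C\|\lambda-\nu\|,\qquad |H_j(\nu,a)-\pi_jG(a+\gamma_\nu)|\le C(h+\|\lambda-\nu\|). \tag{4}$$

A filter that is accurate in $\ell^2$ therefore reproduces $G$ up to a horizontal shift. The shift vanishes if $m_u=0$. Otherwise it has to be estimated separately.

## IV. IDENTIFICATION ALGORITHM

### A. The Algorithm

Put

$$R=\lceil\log N\rceil,\qquad M=\Big\lfloor\frac{N}{12(R+1)}\Big\rfloor,\qquad M'=\Big\lfloor\frac N{12}\Big\rfloor,\qquad N_0=\Big\lfloor\frac N3\Big\rfloor .$$

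Starting at time 1, form consecutive segments $0,\dots,R$ of length $2M$, followed by segment $R+1$ of length $2M'$. They all lie in $\{1,\dots,N_0\}$. The symbol $\operatorname{Avg}_i$ denotes the average over the times $k$ in the *second half* of segment $i$.

**Step 1 (weights).** Let $\epsilon=N^{-1}\log^2N$. Call the intervals $[i\epsilon,(i+1)\epsilon)$ contained in $\mathcal U$ *cells*. Generate an independent unit-rate Poisson process and mark its successive points by $u_{N_0+1},u_{N_0+2},\dots$. Each cell receives the points whose marks it contains.

Suppose that $u_k$ is the $l$th of $u_1,\dots,u_{N_0}$ to fall in a given cell, and let $\tau$ be the $l$th interarrival time of that cell. Set $\omega_k=\min(\epsilon\tau,\log^2N)$. If $u_k$ lies in no cell, set $\omega_k=0$. For $1\le j\le n$ define

$$P_{k,0}=I_k,\qquad P_{k,j}=I_k\omega_{k-j}q(u_{k-j}),\qquad P'_{k,j}=-I_k\omega_{k-j}q'(u_{k-j}).$$

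**Step 2 (censored means).** For $\nu\in\Theta$, $a\in\mathcal A$ and $0\le j\le n$, compute

$$\hat H_j(\nu,a)=\operatorname{Avg}_0\{P_{k,j}\,\omega_k[y_k]_TK_a(s_k)\},\qquad T=\frac{\sqrt{Mh/n}}{\log N}.$$

Let $\mathcal T$ be the set of triples $(\nu,a,a')$, $a<a'$, for which the increments $\hat A_j=\hat H_j(\nu,a')-\hat H_j(\nu,a)$ satisfy $|\hat A_j|\ge2h$ for all $0\le j\le n$. If $\mathcal T$ is empty, set $\nu=0$ and $\hat\gamma=0$, and go to Step 5.

**Step 3 (filter).** Start from $\theta^{(0)}=0$. For $i=1,\dots,R+1$, select a triple in $\mathcal T$ that minimizes

$$\sqrt{hw}+\|\nu-\theta^{(i-1)}\|. \tag{5}$$

If $i\le R$, use this triple to compute, for $1\le j\le n$,

$$\hat B_j=\operatorname{Avg}_i\{P'_{k,j}\,\omega_k[y_k]_TF(s_k)\},\qquad \theta^{(i)}_j=\nu_j+\hat B_j/\hat A_j,$$

where now $T=\sqrt{Mw}/\log N$. Set $\theta_j^{(i)}=0$ for $j>n$. Retain the triple selected at $i=R+1$.

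**Step 4 (offset).** If it is known that $m_u=0$, this step can be skipped by setting $\hat\gamma=0$. Otherwise take a second order $n'\ge n$, put

$$X_k=I_k\omega_ky_kF(s_k),\qquad \xi_k=\sum_{J<j\le n'}u_{k-j},$$

and compute on segment $R+1$

$$\tilde B=\operatorname{Avg}\{X_k\xi_k\}-\operatorname{Avg}\{X_k\}\operatorname{Avg}\{\xi_k\},$$

$$\tilde A=\operatorname{Avg}\{I_k\omega_ky_k(K_{a'}-K_a)(s_k)\}.$$

Let $\check A=\hat A_0+[\tilde A-\hat A_0]_h$. With $\hat m_u$ and $\hat\sigma_u^2$ the sample mean and variance of the input, set

$$\hat\gamma=\Big[\frac{\hat m_u}{\hat\sigma_u^2}\cdot\frac{\tilde B}{\check A}\Big]_{\delta/10}.$$

**Step 5 (estimate).** Let $\hat a$ be the point of $\mathcal A$ nearest to $-\hat\gamma$. Let $\hat\pi$ be the $J$th power of the fraction of inputs lying in $[-\rho,\rho]$. The estimate is

$$\hat\mu_N(x)=\big[\hat H_0(\nu,\hat a)/\hat\pi\big]_L . \tag{6}$$

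Ties are broken by a fixed rule. If a denominator vanishes, or Step 1 needs inputs beyond $u_N$, the estimate is set to 0. Averaging (6) over the Poisson process gives a nonrandomized estimate whose mean-square error is no larger.

### B. Limit Properties

**Theorem 1:** Assume A1)–A4). Let $0<h\le\delta/20$ and $n\ge1$ satisfy

$$\sum_{j>n}b_j^2\le h^2,\qquad Nh^3\ge n\log^{12}N. \tag{7}$$

Suppose that either $m_u=0$ and Step 4 is skipped, or Step 4 is run with $n'\ge n$ such that

$$\sum_{j>n'}b_j\le h,\qquad Nh^3\ge n'. \tag{8}$$

Then, for all $N\ge C$,

$$E[\hat\mu_N(x)-\mu(x)]^2\le Ch^2 .$$

The proof is in Appendix B.

The bound is uniform over all systems, input densities and noises that satisfy the assumptions. In particular, the filter need not be identifiable.

For every envelope, (7) and (8) can be met with $h\to0$, so the estimate is uniformly consistent. If $b_j$ vanishes for $j>S$, or decays exponentially, take $n=n'=\lceil C\log N\rceil$ and $h^3=nN^{-1}\log^{12}N$. This gives

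$$E[\hat\mu_N(x)-\mu(x)]^2=O(N^{-2/3}\log^9N),$$

which is faster than the rate $N^{-2/(S+3)}$ of [1] for every $S\ge1$. We have not optimized the powers of the logarithm.

## V. MINIMAX RATES FOR POLYNOMIALLY DECAYING IIR FILTERS

Fix an input density $f$ and define

$$\mathcal R_N(f)=\inf_{\tilde\mu}\ \sup\ E[\tilde\mu-\mu(x)]^2 .$$

The supremum is over all filters, characteristics and noises that satisfy A2)–A4). The infimum is over all estimates, including those that use $f$.

**Theorem 2:** Let $b_j=\zeta j^{-p}$ with $p>1$, and let $\zeta,L,\sigma>0$. Let $f$ be any bounded density satisfying A1). There are constants $c,C>0$, which may also depend on $f$, such that the following holds for all large $N$.

(a) If $m_u\ne0$, then

$$c\,N^{-\frac{2p-2}{3p-2}}\le\mathcal R_N(f)\le C\,N^{-\frac{2p-2}{3p-2}} .$$

(b) If $m_u=0$, then

$$c\,N^{-\frac{4p-2}{6p-1}}\log^{-2}N\le\mathcal R_N(f)\le C\,N^{-\frac{4p-2}{6p-1}}\log^{8}N .$$

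The upper bounds are attained by (6), tuned for the respective case, without knowledge of $f$. The lower bounds already hold for white Gaussian noise and globally Lipschitz characteristics.

The proof is in Appendix C.

The two rates have different causes. In (b), many small coefficients of unknown sign conceal a narrow oscillation of $\mu$. In (a), many small coefficients of equal sign shift the mean of $x_k$ by much more than they make it fluctuate. Such a shift is hard to distinguish from a translation of $\mu$.

## VI. EXAMPLE

The coefficients of the half-order difference filter decay like $j^{-3/2}$, so the theorems of [1] do not cover it. Consider the class with $p=3/2$ and a point $|x|<3$. For an input uniform on $(-5,5)$, the minimax error is $N^{-1/2}$ up to logarithmic factors. For an input uniform on $(-4,6)$, it is of order $N^{-2/5}$. The table lists the minimax exponents for other values of $p$.

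| $p$ | $\to1$ | $3/2$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $m_u=0$ | $2/5$ | $1/2$ | $6/11$ | $10/17$ | $2/3$ |
| $m_u\ne0$ | $0$ | $2/5$ | $1/2$ | $4/7$ | $2/3$ |

With a zero-mean input, every $p>1$ gives an exponent above $2/5$, the value guaranteed in [1] for a filter of order $S=2$.

## VII. CONCLUSION

A locally Lipschitz characteristic can be recovered at a polynomial rate even when the memory of the filter fades only polynomially. Under A1)–A4), with a bounded input density, the best exponent has been found for every $p>1$. It depends on whether the input mean is zero, so centering the excitation improves the worst-case order of the error.

Two questions remain open. One is the exact logarithmic factor in Theorem 2(b). The other is whether these rates can be attained in polynomial time, since Step 2 searches $\exp(O(n\log N))$ filters.

## APPENDIX

### A. Technical Lemmas

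We use three standard inequalities [14], [15].

- *Freedman:* If martingale differences satisfy $|d_k|\le K$ and their conditional variances sum to at most $V$, then $P(|\sum d_k|>\sqrt{2Vt}+Kt)\le2e^{-t}$.
- *McDiarmid:* If a function $Z$ of independent variables changes by at most $c_i$ with the $i$th variable, then $P(|Z-EZ|>(t\sum c_i^2/2)^{1/2})\le2e^{-t}$.
- *Efron–Stein:* For a function $Z$ of independent variables, $\operatorname{var}Z\le\frac12\sum_iE(Z-Z^{(i)})^2$, where $Z^{(i)}$ is obtained by resampling the $i$th variable.

Throughout Appendices A and B, the hypotheses of Theorem 1 hold and $N$ is large. In particular $h\ge N^{-1/3}$, $\max(n,J)\le M$, and $n'\le M'$ when Step 4 is used. In the analysis the input sequence continues beyond time $N$, so the weights are always defined.

**Lemma 1:** The pairs $(u_k,\omega_k)$, $1\le k\le N_0$, are i.i.d. and are independent of the noise and of $\{u_k\}_{k\le0}$. With probability at least $1-1/N$, Step 1 needs no input beyond $u_N$. If $g$ vanishes outside the cells and has total variation $\operatorname{TV}(g)$, and $Q$ is an interval of length $|Q|\ge\epsilon$, then

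$$\Big|E\,\omega_kg(u_k)-\int g\Big|\le2\epsilon\operatorname{TV}(g),\qquad E\,\omega_k^2\mathbf 1\{u_k\in Q\}\le\frac{6|Q|}{c_0}. \tag{9}$$

*Proof:* A cell $\Gamma$ has probability $p_\Gamma\ge c_0\epsilon$. The points received by different cells form independent Poisson processes of rates $p_\Gamma$. Given $u_1,\dots,u_{N_0}$, different times use different interarrival times. The uncapped weights are therefore conditionally independent and exponential with means $\epsilon/p_\Gamma$. This proves the first claim.

By Chernoff's bound, outside an event of probability $2e^{-N_0p_\Gamma/16}$, the cell $\Gamma$ is visited at most $1.5N_0p_\Gamma$ times up to time $N_0$, and at least that often during the next $2N_0$ times. A union bound over the cells proves the second claim.

For uncapped weights,

$$E\,\omega_kg(u_k)=\sum_\Gamma\epsilon\,E[g(u_k)\mid u_k\in\Gamma].$$

This differs from $\int g$ by at most $\epsilon\operatorname{TV}(g)$. The cap multiplies each term by a number in $[1-e^{-c_0\log^2N},1]$, which adds at most $\epsilon\operatorname{TV}(g)$. Finally, at most $3|Q|/\epsilon$ cells meet $Q$, and each contributes at most $2\epsilon^2/p_\Gamma\le2\epsilon/c_0$ to the second moment. ∎

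Let $\mathcal F_k$ be generated by the *entire* noise sequence and by the inputs and weights up to time $k$. For a given segment, let $\mathcal G$ be this $\sigma$-field just before the segment begins. In Lemmas 2 and 3, $\nu$, $a$ and $a'$ may be any $\mathcal G$-measurable choices.

The pair $(\varphi,\ell)$ stands for $(K_a,h)$, $(K_{a'},h)$ or $(F/w,w)$. In each case $h\le\ell\le1$, and $\varphi$ is a probability density bounded by $1/\ell$, with total variation at most $2/\ell$ and support of length at most $2\ell$. The function $g_\varphi(d)=\int G(s+d)\varphi(s)\,ds$ is bounded by $L$ and $L$-Lipschitz. By (9),

$$E[I_k\omega_ky_k\varphi(s_k)\mid\mathcal F_{k-1}]=I_k\big\{g_\varphi(D_k)+z_k+O\big((1+|z_k|)\epsilon/\ell\big)\big\}, \tag{10}$$

$$E[(I_k\omega_ky_k\varphi(s_k))^2\mid\mathcal F_{k-1}]\le C(1+z_k^2)/\ell . \tag{11}$$

For $k$ in the second half of a segment, put

$$D_k^*=D_k-\sum_{j>M}\lambda_j(u_{k-j}-m_u),$$

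with $M'$ in place of $M$ in the last segment. Given $\nu$, the variable $D^*_k$ depends only on inputs of the same segment. The difference $D_k-D_k^*$ does not depend on $\nu$. Since the envelope is nonincreasing, $\sum_{j>M}b_j^2\le b_M\sum_j b_j\le C/M$. Hence

$$E(D_k-D_k^*)^2\le C/M, \tag{12}$$

again with $M'$ in the last segment.

Let $\Omega_0$ be the event that, in each of the segments $0,\dots,R$,

$$\operatorname{Avg}z_k^2\le\log^2N,\qquad \max_k|D_k-D_k^*|\le M^{-1/2}\log N .$$

Chebyshev's inequality with A4) controls the first condition, and Hoeffding's inequality controls the second. They give $P(\Omega_0^c)\le C/N$.

**Lemma 2:** Consider one of the segments $0,\dots,R$. Let $t\ge\log^2N$ and $T=\sqrt{M\ell/t}$, and put

$$Z=\operatorname{Avg}\{Q_k\omega_k[y_k]_T\varphi(s_k)\}.$$

If $(Q_k,\varphi)=(P_{k,j},K_a)$, put $Z_0=H_j(\nu,a)+\pi_j\operatorname{Avg}z_k$. If $(Q_k,\varphi)=(P'_{k,j},F/w)$, put $Z_0=B_j/w$. In both cases

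$$P\big(\Omega_0\cap\{|Z-Z_0|>CT^{-1}\log^4N\}\big)\le4e^{-t}.$$

*Proof:* Condition on $\mathcal G$ and assume that $\operatorname{Avg}z_k^2\le\log^2N$. The factor $Q_k$ is $\mathcal F_{k-1}$-measurable, and $|Q_k|\le CI_k\log^2N$. We pass from $Z$ to $Z_0$ in four steps, each with error $O(T^{-1}\log^4N)$.

First, replace each summand by its conditional mean given $\mathcal F_{k-1}$. The summands are bounded by $CT\ell^{-1}\log^4N$. By (11), their conditional variances sum to at most $CM\ell^{-1}\log^6N$. Since $t/(M\ell)=T^{-2}$, Freedman's inequality gives the stated error outside an event of probability $2e^{-t}$.

Second, remove the clipping by means of $|y-[y]_T|\le y^2/T$, apply (10), and replace $D_k$ by $D_k^*$. On $\Omega_0$ the three errors are at most

$$CT^{-1}\log^4N,\qquad C\epsilon\ell^{-1}\log^3N,\qquad CM^{-1/2}\log^3N,$$

and all are of the required order. What remains is

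$$Z_1=\operatorname{Avg}\{Q_k(g_\varphi(D_k^*)+z_k)\}.$$

Third, $Z_1$ is a function of the $2M$ independent pairs in the segment. Changing pair $i$ alters $D_k^*$ by at most $4Ub_{k-i}$ for $k>i$. It alters $Q_k$ only if $k-i\in\{1,\dots,J\}\cup\{j\}$. So $Z_1$ changes by at most

$$c_i=CM^{-1}\log^2N\,\Big(1+\sum|z_k|\Big),$$

where the sum runs over those at most $J+1$ times $k$ in the second half of the segment. Then $\sum c_i^2\le CM^{-1}\log^6N$. By McDiarmid's inequality, $Z_1$ is within $CT^{-1}\log^3N$ of its conditional mean outside an event of probability $2e^{-t}$.

Fourth, evaluate that mean. If $j\ge1$, apply (9) to the pair at lag $j$. Then restore $D$ by (12). The total error is $O(\epsilon\log N+M^{-1/2})$. In the first case the result is $Z_0$ by definition. In the second it is $Z_0$ by (3) and $\int q'=0$. ∎

The last segment needs a bound free of logarithms. Adding a constant to $\xi_k$ does not change $\tilde B$, so from now on

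$$\xi_k=\sum_{J<j\le n'}(u_{k-j}-m_u).$$

In the last segment put

$$c_\varphi=E[I_kg_\varphi(D_k^*)\mid\mathcal G],\qquad W_k=I_kg_\varphi(D_k^*)-c_\varphi .$$

**Lemma 3:** Let $\chi_k=1$ or $\chi_k=\xi_k/\sqrt{n'}$, and put

$$V(\chi,\varphi)=\operatorname{Avg}_{R+1}\{\chi_k(I_k\omega_ky_k\varphi(s_k)-c_\varphi)\}-E[\chi_kW_k\mid\mathcal G].$$

The last term does not depend on $k$. Then $E[\ell\,V(\chi,\varphi)^2]\le C/N$.

*Proof:* The variable $\chi_k$ is $\mathcal F_{k-1}$-measurable and independent of $\mathcal G$, and $E\chi_k^2\le C$. By (10), $V$ is the sum of five terms $V_1,\dots,V_5$.

The term $V_1$ is the average of martingale differences. By (11), $E\,\ell V_1^2\le C/N$.

The term $V_2$ comes from the remainder in (10). It satisfies $E\,\ell V_2^2\le C\epsilon^2/h\le C/N$.

The term $V_3$ comes from replacing $D_k$ by $D^*_k$, and $|V_3|\le L\operatorname{Avg}|\chi_k(D_k-D_k^*)|$. The two factors in each summand involve disjoint lags, so $EV_3^2\le C/N$ by (12).

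The term $V_4=\operatorname{Avg}\{\chi_kI_kz_k\}$ does not involve $(\nu,a,a')$. Conditioning on the input and using A4) gives $EV_4^2\le C/N$.

The last term is $V_5=\operatorname{Avg}\{\chi_kW_k\}-E[\chi_kW_k\mid\mathcal G]$. Condition on $\mathcal G$. Changing $u_i$ changes $W_k$ by at most $C\beta_{k-i}$, where $\beta_l=b_l+\mathbf 1\{l\le J\}$ for $l\ge1$ and $\beta_l=0$ otherwise. Since $\sum\beta_l\le C$, the Efron–Stein inequality gives, for any set $\mathcal J$ of times in the second half of the segment,

$$E\Big[\Big(\sum_{k\in\mathcal J}W_k\Big)^2\,\Big|\,\mathcal G\Big]\le C\sum_i\Big(\sum_{k\in\mathcal J}\beta_{k-i}\Big)^2\le C|\mathcal J|. \tag{13}$$

This settles the case $\chi_k=1$. In the other case, resample $u_i$ and mark the new values by primes. Then

$$\sum_k(\xi_kW_k-\xi_k'W_k')=\sum_k\xi_k'(W_k-W_k')+(u_i-u_i')\sum_{k:\,J<k-i\le n'}W_k .$$

The first sum on the right has conditional $L^2$ norm at most $C\sqrt{n'}$ by Minkowski's inequality. The second term has the same bound by (13). Efron–Stein now bounds the conditional variance of $\sum_k\xi_kW_k$ by $CM'n'$. Thus $EV_5^2\le C/N$. Since $\ell\le1$, the lemma follows. ∎

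### B. Proof of Theorem 1

*1) An event of high probability.* If $\mathcal T$ is empty, use any fixed triple when applying the lemmas.

Apply Lemma 2 with $t=n\log^2N$ to each of the at most $e^{Cn\log N}$ statistics of Step 2. Apply it with $t=\log^2N$ to each of the $nR$ statistics of Step 3. This is allowed because each triple is selected before its segment begins.

The resulting errors are at most $C\log^{11/2}N\sqrt{n/(Nh)}$ for each $\hat H_j$, and $C\log^{11/2}N\sqrt{w/N}$ for each $\hat B_j$. Write $\bar z=\operatorname{Avg}_0z_k$. By (7), outside an event of probability $C/N$,

$$\max_{j,\nu,a}|\hat H_j(\nu,a)-H_j(\nu,a)-\pi_j\bar z|\le\frac h{100}, \tag{14}$$

and in every round

$$\Big(\sum_{j=1}^n(\hat B_j-B_j)^2\Big)^{1/2}\le\frac{h\sqrt{hw}}{50}. \tag{15}$$

In particular, $|\hat A_j-A_j|\le h/50$ for every triple.

We have $\sigma_u^2\ge2c_0\delta^3/3$, so Hoeffding's inequality gives

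$$|\hat\pi-\pi_0|+|\hat m_u/\hat\sigma_u^2-m_u/\sigma_u^2|\le N^{-1/3} \tag{16}$$

outside an event of probability $C/N$. If Step 4 is used, $\bar\xi=\operatorname{Avg}_{R+1}\xi_k$ has variance at most $Cn'^2/N$. Hence $|\bar\xi|\le\sqrt{n'}$ outside an event of probability $Cn'/N\le Ch^3$.

Let $\Omega$ be the event that all these bounds hold and Step 1 succeeds. Then $P(\Omega^c)\le Ch^3$. The error never exceeds $2L$, so it suffices to work on $\Omega$.

*2) The scale on which $G$ varies.* Obtain $\lambda^\circ\in\Theta$ by rounding $\lambda_1,\dots,\lambda_n$ toward zero, and write $\gamma^\circ=\gamma_{\lambda^\circ}$. By (7), $\|\lambda-\lambda^\circ\|\le2h$. By (4), there is a constant $C_1$ such that

$$|H_j(\lambda^\circ,a)-\pi_jG(a+\gamma^\circ)|\le C_1h .$$

Let $w_*$ be the least value of $a'-a$ over the pairs $a<a'$ in $\mathcal A$ for which

$$|G(a'+\gamma^\circ)-G(a+\gamma^\circ)|\ge(2C_1+3)h/\pi_* .$$

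Put $w_*=\infty$ if there is no such pair. The number $w_*$ is nonrandom and at least $h$. If it is finite, then on $\Omega$ the corresponding triple $(\lambda^\circ,a,a')$ belongs to $\mathcal T$.

By minimality and the Lipschitz condition, $G(\cdot+\gamma^\circ)$ changes by at most $Ch$ between grid points at distance at most $w_*$. Adding such increments gives

$$|G(t)-G(0)|\le Ch\,(1+|t|/w_*),\qquad |t|\le\delta/4 . \tag{17}$$

When $I=1$ we have $|\hat a+D|\le\delta/4$. Combine (17) with $|\bar G-G|\le Lh$, the first bound in (4), (14) and (16). On $\Omega$ this gives

$$|\hat\mu_N(x)-\mu(x)|\le C\Big(h+|\bar z|+\frac h{w_*}\big(\|\lambda-\nu\|+|\hat\gamma-\gamma_\nu|\big)\Big). \tag{18}$$

Here $E\bar z^2\le\sigma^2/M\le Ch^2$. This proves the theorem if $w_*=\infty$. From now on let $w_*<\infty$, and put $r_*=\sqrt{hw_*}$. Then $h\le r_*\le w_*$.

*3) Convergence of Step 3.* Let $e_i=\|\theta^{(i)}-\lambda\|$. In (5), compare the triple selected in round $i$ with the triple of part 2). The triangle inequality gives

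$$\sqrt{hw}+\|\nu-\lambda\|\le r_*+2h+2e_{i-1}\le3r_*+2e_{i-1}. \tag{19}$$

By (3), for $j\le n$,

$$\theta_j^{(i)}-\lambda_j=\frac{(\hat B_j-B_j)+(\lambda_j-\nu_j)(A_j-\hat A_j)}{\hat A_j}.$$

Use $|\hat A_j|\ge2h$, (14), (15), and the tail bound in (7). Then

$$e_i\le h+\frac{\sqrt{hw}+\|\nu-\lambda\|}{100}\le2r_*+\frac{e_{i-1}}{50}.$$

Since $e_0\le C$ and $50^{-R}\le1/N$, it follows that $e_R\le4r_*$. By (19), the retained triple satisfies

$$w\le121\,w_*,\qquad \|\lambda-\nu\|\le11\sqrt{hw_*}\le11\,w_* . \tag{20}$$

If $m_u=0$ and Step 4 is skipped, then $\hat\gamma=\gamma_\nu=0$, and (18) completes the proof.

*4) The offset.* Write $\Delta_j=\lambda_j-\nu_j$ and $\Sigma=\sum_{J<j\le n'}\Delta_j$. In the last segment put

$$A^*=E[I_k\Psi'(D_k^*)\mid\mathcal G].$$

Then $\tilde A-A^*=V(1,K_{a'})-V(1,K_a)$. By (12), $|A^*-A_0|\le CN^{-1/2}$, so $|A^*-\hat A_0|\le h$ on $\Omega$. On $\Omega$ we therefore have $|\check A-A^*|\le|\tilde A-A^*|$ and $|\check A|\ge h$. Moreover, $\Sigma^2\le Cn'hw_*$ by (20). Lemma 3 and (8) yield

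$$E[\mathbf 1_\Omega\,\Sigma^2(\check A-A^*)^2]\le Cn'w_*/N\le Ch^3w_* . \tag{21}$$

Now take $\varphi=F/w$. By the definition of $V$,

$$\tilde B=w\sqrt{n'}\,V(\xi/\sqrt{n'},\varphi)-w\,\bar\xi\,V(1,\varphi)+E[I_k\Psi(D_k^*)\xi_k\mid\mathcal G]. \tag{22}$$

To evaluate the last term, fix $J<j\le n'$. Write $v=u_{k-j}-m_u$ and $D_k^*=D'+\Delta_jv$. Given $\mathcal G$, the variable $v$ is centered, bounded and independent of $(I_k,D')$. Since $\Psi'$ is $2L$-Lipschitz,

$$\Psi(D_k^*)=\Psi(D')+\Delta_jv\,\Psi'(D')+O(\Delta_j^2),$$

$$E[I_k\Psi'(D')\mid\mathcal G]=A^*+O(|\Delta_j|).$$

Multiply the first relation by $I_kv$, take conditional expectations, and sum over $j$. The last term of (22) equals

$$\sigma_u^2\Sigma A^*+O(\|\lambda-\nu\|^2).$$

Lemma 3, (20) and $|\bar\xi|\le\sqrt{n'}$ now give

$$E[\mathbf 1_\Omega(\tilde B-\sigma_u^2\Sigma A^*)^2]\le C\Big(\frac{n'w_*}N+h^2w_*^2\Big)\le Ch^2w_*^2 . \tag{23}$$

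From (21), (23) and $|\check A|\ge h$,

$$E[\mathbf 1_\Omega(\tilde B/\check A-\sigma_u^2\Sigma)^2]\le Cw_*^2 .$$

By (8) and $n'\ge n$, we have $|\gamma_\nu-m_u\Sigma|\le Uh$. Also $|\Sigma|\le C$, and clipping at $\delta/10$ cannot increase the distance to $\gamma_\nu$. Together with (16), these facts give

$$E[\mathbf 1_\Omega(\hat\gamma-\gamma_\nu)^2]\le Cw_*^2 .$$

Substituting this bound and (20) into (18) proves the theorem. ∎

### C. Proof of Theorem 2

*1) Upper bounds.* The tail conditions in (7) and (8) hold with $n\asymp h^{-2/(2p-1)}$ and $n'\asymp h^{-1/(p-1)}$.

In case (b), skip Step 4 and take $h=C(N^{-1}\log^{12}N)^{(2p-1)/(6p-1)}$ with $C$ large. Then (7) holds.

In case (a), take $h=CN^{-(p-1)/(3p-2)}$ with $C$ large. Then (8) holds. Since $2/(2p-1)<1/(p-1)$, we have $n\log^{12}N\le n'$ for large $N$, so (7) holds as well.

Theorem 1 gives both upper bounds.

*2) Reduction of the lower bounds.* Let the noise be white Gaussian with variance $\sigma_z^2=\sigma^2/2$, which satisfies A4). We use the two-point bound [16, Th. 2.2]. Suppose that two laws of the data correspond to values of $\mu(x)$ at distance $\Delta$, and that their Kullback–Leibler divergence is at most $K$. Then every estimate has mean-square error at least $\Delta^2e^{-K}/16$ under one of them. Either law may be a mixture over filters. The symbols $n$ and $h$ are chosen anew below.

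*3) Lower bound in (a).* Let $n=\lceil N^{1/(3p-2)}\rceil$ and $\gamma=m_unb_n$. The first system has $\lambda_j=0$ for $j\ge1$, and

$$\mu_0(t)=L\max(|\gamma|-|t-x|,0).$$

The second has $\lambda_j=b_n$ for $1\le j\le n$, $\lambda_j=0$ for $j>n$, and $\mu_1(t)=\mu_0(t-\gamma)$. Both are admissible for large $N$, and

$$\mu_0(x)-\mu_1(x)=L|\gamma|\asymp N^{-(p-1)/(3p-2)}.$$

Their noise-free outputs are $\mu_0(u_k)$ and $\mu_0(u_k+\eta_k)$, where $\eta_k=b_n\sum_{j=1}^n(u_{k-j}-m_u)$ is independent of $u_k$. For every $t$,

$$\int(\mu_0(u+t)-\mu_0(u))^2du\le t^2\int(\mu_0')^2=2L^2|\gamma|t^2 .$$

The divergence is therefore at most

$$\frac N{2\sigma_z^2}\cdot\sup f\cdot2L^2|\gamma|\cdot nb_n^2\sigma_u^2\le CNn^{2-3p}\le C .$$

This proves the lower bound in (a).

*4) Lower bound in (b).* Let $n=\lceil N^{2/(6p-1)}\rceil$ and $h=\sqrt n\,b_n/\log N$. Since $p>1$,

$$Nh^3=o(n),\qquad nh^2\to0,\qquad Nh^5\to0,\qquad b_n/h\to0 . \tag{24}$$

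Take a smooth, even, nonzero function $\Phi\ge0$ supported in $\{1\le|\alpha|\le2\}$, and put $\psi(t)=\int e^{\mathrm i\alpha t}\Phi(\alpha)\,d\alpha$. Scale $\Phi$ so that $|\psi|\le L$ and $|\psi'|\le L$. The function $\psi$ is real and integrable, and $\psi(0)>0$.

Under $\mathbb P_0$ the characteristic is zero. Under $\mathbb P_1$ it is $\mu(t)=h\psi((t-x)/h)$, the coefficients $\lambda_1,\dots,\lambda_n$ are independent and uniform on $\{-b_n,b_n\}$, and the later ones vanish.

Let $\lambda'$ be an independent copy of $\lambda$, with internal signal $x_k'$. Integrating out the Gaussian noise gives

$$\int\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2d\mathbb P_0=E_{\lambda,\lambda'}E_u\exp\sum_{k=1}^NY_k,\qquad Y_k=\frac{\mu(x_k)\mu(x_k')}{\sigma_z^2}. \tag{25}$$

The divergence is at most the logarithm of (25), so it suffices to bound (25) by a constant. The density of $x_k$ is bounded by $\sup f$. Hence

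$$|Y_k|\le Ch^2,\qquad E_u|Y_k|\le Ch^3,\qquad E_uY_k^2\le Ch^5 .$$

Cut $\{1,\dots,N\}$ into consecutive blocks of length $n$, the last possibly shorter. Let $Z_i$ be the sum of the $Y_k$ over block $i$. By (24), $|Z_i|\le1/2$ for large $N$. For fixed filters, the even-numbered sums are independent, and so are the odd-numbered ones. The Cauchy–Schwarz inequality and the bound $e^t\le1+t+t^2$, valid for $|t|\le1$, give

$$E_u\exp\sum_kY_k\le\prod_i\big(E_ue^{2Z_i}\big)^{1/2}\le\exp\sum_i\big(E_uZ_i+2E_uZ_i^2\big). \tag{26}$$

For every pair $(\lambda,\lambda')$, the right side is at most $e^{CNh^3}=e^{o(n)}$.

Call the pair *regular* if, for every $1\le d\le n$ and all signs $\varepsilon_1,\dots,\varepsilon_4$, at least $n/20$ indices $j\in\{1,\dots,n\}\setminus\{d\}$ satisfy

$$(\lambda_j,\lambda_j')=b_n(\varepsilon_1,\varepsilon_2)\quad\text{and, if } j>d,\quad(\lambda_{j-d},\lambda'_{j-d})=b_n(\varepsilon_3,\varepsilon_4).$$

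Each such count has mean at least $(n-1)/16$ and changes by at most 2 with any one coefficient. By McDiarmid's inequality and a union bound, the pair is irregular with probability at most $e^{-cn}$. Irregular pairs thus contribute $o(1)$ to (25).

Fix a regular pair and times $k<l$ with $d=l-k\le n$. Insert the Fourier representation of $\psi$ into the four factors of $Y_lY_k$, with frequencies $\alpha_1,\dots,\alpha_4$. In the exponent, the input $u_{l-j}$ has the coefficient

$$h^{-1}(\alpha_1\lambda_j+\alpha_2\lambda_j'+\alpha_3\lambda_{j-d}+\alpha_4\lambda'_{j-d}),$$

where filter coefficients with negative index are zero. Apply regularity with $\varepsilon_i=\operatorname{sign}\alpha_i$. At least $n/20$ of these numbers then lie in $[2b_n/h,\,8b_n/h]$.

For $|t|\le1/(2U)$,

$$|Ee^{\mathrm itu_1}|^2=E\cos\big(t(u_1-u_2)\big)\le1-\sigma_u^2t^2/2 .$$

By (24), this bound applies to those $n/20$ coefficients. Independence of the inputs gives

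$$|E_uY_kY_l|\le C\exp\Big(-\frac{\sigma_u^2nb_n^2}{20h^2}\Big)=C\exp\Big(-\frac{\sigma_u^2\log^2N}{20}\Big)\le N^{-2}.$$

The same argument with two frequencies gives $|E_uY_k|\le N^{-2}$. For a regular pair, the exponent in (26) is therefore at most

$$N^{-1}+CNh^5+2n/N=o(1).$$

So (25) is bounded. The two values of $\mu(x)$ differ by $h\psi(0)\asymp N^{-(2p-1)/(6p-1)}/\log N$, which proves the lower bound in (b). ∎
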